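# Permanent one-sided errors of the recursive Wolverton–Wagner density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Wolverton–Wagner estimator can stay on one side of the true density forever at some random points. For a bounded Hölder density $f$, a compactly supported Lipschitz kernel $K$ and non-increasing bandwidths with $nh_n^d\sim A\ln^2n$, we find the exact almost sure size of the largest permanent error. If $K\ge0$, the points of permanent underestimation are dense in $\{0<Af<\kappa\}$ and absent from $\{Af>\kappa\}$, where
$$\kappa=\frac{(\int K^3)^2}{9\pi(\int K^2)^3}.$$
This transition lies inside the range of uniform consistency.

For $h_n=n^{-1/(2\beta+d)}$ we show that, starting from time $n$, one must wait until time $n^{1+d/\beta+o(1)}$ for the centered error to change sign at every point of a closed cube on which $f>0$.

## 1. Statement of the problem. Notations and conditions. Earlier results.

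Let $\xi_1,\xi_2,\dots$ be independent random vectors in $\mathbb R^d$ with common density $f$. The estimator of Wolverton and Wagner [13] is
$$
f_n(x)=\frac1n\sum_{k=1}^n\frac1{h_k^d}K\Big(\frac{x-\xi_k}{h_k}\Big)
=\frac{n-1}{n}f_{n-1}(x)+\frac1{nh_n^d}K\Big(\frac{x-\xi_n}{h_n}\Big).
$$

Formica, Ostrovsky and Sirota [7] give exponential bounds for the tail of its normed deviation. These bounds are uniform in $n$ and $x$, with both suprema outside the probability. A recursive estimator, however, is run along a single sequence of observations and may be read at every point.

At a fixed $x$ with $f(x)>0$, the central limit theorem and the zero–one law show that $f_n(x)-\mathbf Ef_n(x)$ changes sign infinitely often. This leaves room for exceptional points that depend on the sample.

**We determine when the error can keep one sign forever at some point, and how large such a permanent error can be.**

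The appropriate quantities turn out to be
$$
\Lambda_\pm(x)=\liminf_{n\to\infty}\ \pm\,nh_n^d\,\big(f_n(x)-\mathbf Ef_n(x)\big).
$$
The norming $nh_n^d$ is the square of the usual one.

### Conditions and notations

The following conditions hold throughout.

* **(F)** The density $f$ is bounded and Hölder continuous of some positive order.
* **(K)** The kernel $K$ is Lipschitz, vanishes outside the unit ball, and has integral 1. It may take negative values. We write $R_j=\int K^j$.
* **(H)** The sequence $h_n$ is non-increasing, $h_n^{-d}$ is regularly varying with index $\alpha\in(0,1]$, $nh_n^d\to\infty$, and the following limit exists:
$$A=\lim_{n\to\infty}\frac{nh_n^d}{\ln^2n}\in[0,\infty].$$

Note that $A<\infty$ forces $\alpha=1$.

We attach two constants to the kernel. Let $(t_i,u_i)$ be a Poisson process of unit intensity on $(0,\infty)\times\mathbb R^d$, and put
$$L_t=\sum_{t_i\le t}K(u_i)-t .$$
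This Lévy process has mean zero, bounded jumps and non-zero drift. For $z>0$, let $\rho_\pm(z)$ be the mean distance of $z\pm L$ below zero at its first passage into $(-\infty,0)$. Set
$$\rho_\pm=\lim_{z\to\infty}\rho_\pm(z).$$

These limits exist by the renewal theorem for overshoots [1, Lemmas 2, 3 and formula (5)]. For a process of this kind, that theorem says that the overshoot above a high level converges in law. On $(0,\infty)$ the limit law is proportional to $\int_0^\infty U(v)\Pi(v+dy)\,dv$, where $\Pi$ is the Lévy measure and $U$ is the renewal function of the descending ladder heights. There is an atom at zero only if the process can cross a level upwards continuously.

Thus $\rho_->0$ always, while $\rho_+>0$ exactly when $K$ takes negative values. If $K\ge0$, then $U$ is linear for the process $L$, and the limiting overshoot has density proportional to $\int(K(u)-y)^+du$. Hence
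$$
\rho_+=0,\qquad \rho_-=\frac{R_3}{3R_2}\qquad(K\ge0).\tag{1.1}
$$

### Earlier results

Laws of the iterated logarithm for recursive estimators at a fixed point go back to Wegman and Davies [12]. Deheuvels and Mason studied empirical increments in the regime $nh_n\asymp\ln n$, where uniform consistency of kernel estimators breaks down [3]. They also studied points at which these increments are exceptionally large infinitely often [4]. Our question concerns all large $n$, and it leads to a different critical regime. We have not found the question or the regime in the literature.

Its probabilistic relatives are the non-increase theorem of Dvoretzky, Erdős and Kakutani [6], positive rays of tree-indexed random walks [8], and random covering, solved by Shepp [9] on the circle and by Zhou [14] for balls in higher dimension. Covering is critical at $nh_n^d\asymp1$.

The closest result for a single point is due to Denisov, Sakhanenko and Wachtel [5, Theorem 2]. They express the probability that a walk with independent increments stays above a boundary through a slowly varying factor. Lemma 2.1 below is a uniform version of their formula. Their sufficient condition for this factor to be bounded [5, Corollary 8] just fails when $nh_n^d\asymp\ln^2n$. In that regime we compute its growth and then treat all points together.

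Two further ideas come from elsewhere. The mean overshoot acts as a shift of the boundary, as in Siegmund's corrected diffusion approximation [10]. Part E of the proof bounds the decay of a total mass by its accumulated relative variance, as is done for directed polymers [2, 11].

## 2. Main result.

Put $S_n(x)=n(f_n(x)-\mathbf Ef_n(x))$, which is a sum of independent centered terms $\Delta S_k(x)$. We use the scales
$$
a_n=h_n^{-d},\quad s_n=\sqrt{na_n},\quad \varepsilon_n=\frac{a_n}{s_n}=(nh_n^d)^{-1/2},\quad e_n=a_n+\frac{s_n}{\ln^2n},\quad r_n=\frac{h_n}{\ln^5n}.
$$
We always have $e_n=o(s_n)$, and $e_n\sim a_n$ when $A<\infty$. Uniformly on compact subsets of $\{f>0\}$,
$$
|\Delta S_k|\le Ca_k,\qquad \operatorname{Var}\Delta S_k\sim R_2f(x)a_k,\qquad V_n:=\operatorname{Var}S_n\sim\frac{R_2f(x)}{1+\alpha}s_n^2 .\tag{2.1}
$$
For $i\le k$, condition (K) gives
$$
|\Delta S_i(x)-\Delta S_i(y)|\le Ca_k\frac{|x-y|}{h_k},\qquad
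\operatorname{Var}\big(\Delta S_i(x)-\Delta S_i(y)\big)\le Ca_k\frac{|x-y|^2}{h_k^2}.\tag{2.2}
$$

For $f(x)>0$ define
$$H_\pm(x)=\rho_\pm-\sqrt{\pi R_2Af(x)},$$
with $H_\pm=-\infty$ if $A=\infty$.

**Theorem 2.1.** *Assume (F), (K) and (H). With probability one, for both signs and every non-empty open set $O\subset\{f>0\}$,*
$$
\sup_{x\in O}\Lambda_\pm(x)=\sup_{x\in O}H_\pm(x).\tag{2.3}
$$
*In particular, $\Lambda_\pm(x)\le H_\pm(x)$ simultaneously for all $x$ with $f(x)>0$.*

**Proof.** Fix a sign, put $X_n=\pm S_n$, and drop the sign from $\rho,\Lambda,H$. By continuity of $f$ and countability of the rational cubes, it suffices to show that for each closed cube $D\subset\{f>0\}$,
$$
\min_DH\le\sup_D\Lambda\le\max_DH\quad\text{a.s.}\tag{2.4}
$$

Constants $c,C$ do not depend on $x\in D$ or on the time indices. Limits are uniform in $x\in D$, because the limit theorems we use apply along every convergent sequence of points of $D$. We write $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$, and $|U|$ for the Lebesgue measure of a set $U$.

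### A. Staying above a barrier at one point

Fix $x\in D$, a large starting time $N$, and a deterministic barrier with $|b_k|\le s_k$. Put
$$
Z_k=X_k(x)-b_k,\quad \tau=\min\{k\ge N:Z_k<0\},\quad p_n=\mathbf P(\tau>n),\quad m_n=\mathbf E[Z_n;\tau>n].
$$

**Lemma 2.1.** *(a) With constants independent of $N$ and of the barrier, we have $cs_N\le m_N\le Cs_N$ and, for $N\le n\le n'\le2n$,*
$$
p_n\le C\frac{m_n}{s_n},\qquad |m_{n'}-m_n|\le C\Big(\varepsilon_n+\max_{n\le k\le n'}\frac{|b_k|}{s_k}\Big)m_n.\tag{2.5}
$$

*(b) Let $b_k=\lambda e_k$ with $\lambda\in\mathbb R$, and fix $N$ sufficiently large. Then $m_n$ is positive and slowly varying, and for every $q\ge2$,*
$$
\mathbf E\big[|X_n|^q\mid\tau>n\big]\le C_qs_n^q,\qquad p_n\sim\sqrt{\frac2\pi}\,\frac{m_n}{\sqrt{V_n}}.\tag{2.6}
$$

*Proof.* (a) By the central limit theorem, $\mathbf EZ_n^+\ge\mathbf E(X_n-s_n)^+\ge cs_n$. Together with (2.1), this gives the bounds on $m_N$. Harris's inequality says that non-decreasing functions of independent variables are non-negatively correlated. Applied to the increments of $X$, it gives $m_n\ge p_n\mathbf EZ_n^+\ge cs_np_n$.

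Optional stopping gives
$$
m_{n'}-m_n=\mathbf E[-Z_\tau;\,n<\tau\le n']-\mathbf E[b_{\tau\wedge n'}-b_n;\,\tau>n].\tag{2.7}
$$
Here $0<-Z_\tau\le Ca_\tau+|b_\tau-b_{\tau-1}|$, and (2.5) follows.

(b) By (2.5), the ratios $m_{n'}/m_n$ with $N\le n\le n'\le2n$ lie in $[0.9,1.1]$ and tend to 1 as $n\to\infty$. Put $\mu_n=\mathbf E[|X_n|^q;\tau>n]^{1/q}$. The inequalities of Minkowski and Rosenthal give
$$
\mu_{n'}\le\mu_n+C_qs_np_n^{1/q}\le\mu_n+C_q(m_ns_n^{q-1})^{1/q}.
$$
Apply this along $n,\lceil n/2\rceil,\lceil n/4\rceil,\dots$ down to $N$. The terms decrease geometrically, since $s_k/s_n\le\sqrt{k/n}$ for $k\le n$. Hence $\mu_n^q\le C_qm_ns_n^{q-1}$.

By Cauchy–Schwarz, $m_n^2\le p_n\mathbf E[Z_n^2;\tau>n]\le Cp_nm_ns_n$. Thus $p_n\asymp m_n/s_n$, and the moment bound follows.

For the last assertion fix $\delta\in(0,1/2)$, and put $k=\lfloor\delta n\rfloor$ and $v=V_n-V_k$. Let $\Phi$ be the standard normal distribution function. The invariance principle on $[k,n]$ gives
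$$p_n=\mathbf E\big[2\Phi(Z_k/\sqrt v)-1;\ \tau>k\big]+o(p_k).$$
Since $|2\Phi(t)-1-\sqrt{2/\pi}\,t|\le t^2$, we obtain
$$p_n=\sqrt{2/\pi}\;m_k/\sqrt v+O(m_ks_k/v)+o(p_k).$$
Multiply by $\sqrt{V_n}/m_n$, let $n\to\infty$, and then let $\delta\to0$. ∎

### B. The contribution of the overshoot

**Lemma 2.2.** *In the setting of Lemma 2.1(b),*
$$
\frac{\ln m_n}{\ln\ln n}\longrightarrow\theta_\lambda(x):=\frac{2(\rho-\lambda)}{\sqrt{\pi R_2Af(x)}}.
$$
*For $A=\infty$ the limit is $0$. For $A=0$ we assume $\lambda\ne\rho$, and the limit is infinite with the sign of $\rho-\lambda$.*

In all cases, $\theta_\lambda(x)>2$ if $\lambda<H(x)$, and $\theta_\lambda(x)<2$ if $\lambda>H(x)$.

*Proof.* If $A=\infty$, then (2.5) gives $\ln(m_{2n}/m_n)=o(1/\ln n)$, which suffices.

Let $A<\infty$, so that $\alpha=1$ and $e_n\sim a_n$. Write $\mathbf P_n,\mathbf E_n$ for probability and expectation given $\tau>n$. By (2.6),
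$$\mathbf P_n(\tau>tn)\to1/t,\qquad t\ge1.\tag{2.8}$$
Consequently
$$\mathbf E_n[b_{\tau\wedge2n}-b_n]=(\lambda\ln2+o(1))a_n.\tag{2.9}$$

We next describe the walk near the barrier. Start $Z$ at time $k\to\infty$ from $za_k$, where $z$ tends to a positive limit $z_1$. Since $a_k=o(k)$, during $O(a_k)$ steps we have $h_i/h_k\to1$, and the barrier moves by $o(a_k)$. The centering at each step is $f(x)+o(1)$. By the Poisson limit theorem, the points
$$\big((i-k)f(x)/a_k,\ (x-\xi_i)/h_i\big),\qquad i>k,$$
converge to a Poisson process of unit intensity. Hence $Z_{k+\lfloor ta_k/f(x)\rfloor}/a_k$ converges in the Skorokhod topology to $z_1\pm L_t$.

The limit is piecewise linear with non-zero slope. Almost surely it is non-zero just before and just after each jump. Its first passage time below zero, which is finite, and its position at that time are therefore almost surely continuous functionals. Also $|Z_\tau|\le Ca_\tau$. So, uniformly for $n\le k\le2n$ and for $z$ in compact subsets of $(0,\infty)$, the restarted walk satisfies
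$$
\tau-k=O_{\mathbf P}(a_k),\qquad \mathbf E[-Z_\tau;\tau\le3n]=a_k(\rho(z)+o(1)).\tag{2.10}
$$
By monotonicity in the starting point, the first statement holds down to $z=0$.

Fix a large $z_0$ and let $\sigma=\min\{k\ge n:Z_k\le z_0a_k\}$. Under $\mathbf P_n$ we have $\sigma\le\tau$. On $\{\sigma\le2n\}$ we have $(\tau-\sigma)/n\to0$ in probability, by (2.10). The limit law in (2.8) is continuous, so the events $\{\sigma=n\}$ and $\{\sigma\le2n<\tau\}$ have $\mathbf P_n$-probability $o(1)$. It follows that
$$\mathbf E_n[a_\sigma;\,n<\sigma\le2n]\sim a_n\int_1^2t\cdot t^{-2}dt=a_n\ln2 .$$
On $\{\sigma>n\}$, the bound on the increments gives $Z_\sigma/a_\sigma\in[z_0/2,z_0]$. The Markov property at $\sigma$ and (2.10) now yield
$$
\mathbf E_n[-Z_\tau;\tau\le2n]=\mathbf E_n\big[a_\sigma\,\rho(Z_\sigma/a_\sigma);\,n<\sigma\le2n\big]+o(a_n).
$$
Letting $n\to\infty$ and then $z_0\to\infty$, we see that the left side is $(\rho\ln2+o(1))a_n$.

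Insert this and (2.9) into (2.7). By (2.1) and (2.6),
$$
\frac{m_{2n}}{m_n}-1=\big((\rho-\lambda)\ln2+o(1)\big)\frac{a_np_n}{m_n}
=\Big(\frac{2(\rho-\lambda)\ln2}{\sqrt{\pi R_2f(x)}}+o(1)\Big)\varepsilon_n .
$$
Since $\varepsilon_n\ln n\to A^{-1/2}$, we get $j\ln(m_{2^{j+1}}/m_{2^j})\to\theta_\lambda(x)$. Summation over $j$ finishes the proof. ∎

### C. The lower bound in (2.4)

We may assume $A<\infty$. Take $\lambda<\min_DH$ and $b_k=\lambda e_k$. By Lemma 2.2, $m_n\ge c(\ln n)^{2+\eta}$ for some $\eta>0$. Since $\varepsilon_n\ge c/\ln n$,
$$
\frac{h_n^d}{p_n}\le\frac C{\varepsilon_nm_n}\le\frac C{(\ln n)^{1+\eta}}.\tag{2.11}
$$
Let $n$ be a power of two. For $k\le n$ define the martingales
$$
M_k(x)=\frac{\mathbf P(\tau(x)>n\mid\mathcal F_k)}{p_n(x)},\qquad W_k=\int_DM_k(x)\,dx .
$$
We shall bound $\mathbf EW_n^2$ uniformly in $n$.

**One point.** We claim that there is a power of two $k_0\ge N$, independent of $n$, such that
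$$\mathbf EM_k(x)^2\le C/p_k\quad\text{for all powers of two }k\in[k_0,n].\tag{2.12}$$
Consider the non-decreasing function $u_k$ and the number $J_k$ given by
$$
u_k(y)=\mathbf P(y+X_i-X_k\ge b_i\text{ for }k<i\le n),\qquad J_k=\sup_y\frac{p_k\,u_k(y)}{p_n(1+y^2/s_k^2)}.
$$
We have $J_n=1$. Since $p_k/p_{2k}\to2$ and $s_{2k}^2/s_k^2\to4$, for large $k$ we have
$$
u_k(y)\le\mathbf Eu_{2k}(y+X_{2k}-X_k)\le J_{2k}\frac{p_n}{p_k}\Big(C_0+\frac23\frac{y^2}{s_k^2}\Big).
$$
Put $y_0=\sqrt{3C_0}$. For $y\ge y_0s_k$, the bracket is at most $y^2/s_k^2$. For $y\le y_0s_k$, Harris's inequality and the central limit theorem give
$$p_n\ge\mathbf P(\tau>k,\ X_k\ge y_0s_k)\,u_k(y)\ge c\,p_ku_k(y).$$
Thus $J_k\le\max(J_{2k},1/c)$, so $J_k$ is bounded. Since $M_k=\mathbf 1_{\{\tau>k\}}u_k(X_k)/p_n$, the claim follows from (2.6) with $q=4$.

**Integration over $D$.** Given $\mathcal F_{k-1}$, we can write $\Delta M_k(x)=\phi_x(\xi_k)$. The function $\phi_x$ has mean zero and equals a constant $\phi_x^0$ outside the ball of radius $h_k$ about $x$. For large $k$ this ball has probability at most $1/2$. Hence, conditionally on $\mathcal F_{k-1}$,
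$$\mathbf E(\phi_x-\phi_x^0)^2=\mathbf E\phi_x^2+(\phi_x^0)^2\le3\,\mathbf E\phi_x^2.$$
The function $x\mapsto\phi_x(\xi_k)-\phi_x^0$ is supported in a ball of radius $h_k$. By Cauchy–Schwarz,
$$
\mathbf E(\Delta W_k)^2\le\mathbf E\Big(\int_D(\phi_x(\xi_k)-\phi_x^0)\,dx\Big)^2\le Ch_k^d\int_D\mathbf E(\Delta M_k(x))^2dx .
$$
Sum this over dyadic blocks, and use (2.12) and (2.11):
$$
\mathbf EW_n^2\le C+C\sum_{k_0\le2^j<n}h_{2^j}^d\,\sup_{x\in D}\frac1{p_{2^{j+1}}(x)}\le C .
$$
Since $\mathbf EW_n=|D|$, we obtain $\mathbf P(W_n>0)\ge c$.

The sets
$$U_n=\{x\in D:\ X_k(x)\ge\lambda e_k\text{ for }N\le k\le n\}\tag{2.13}$$
are compact and decreasing. Their intersection is therefore non-empty with probability at least $c$, and so $\mathbf P(\sup_D\Lambda\ge\lambda)>0$.

The variable $\sup_D\Lambda$ is measurable, since it is determined by which of the sets (2.13), with $\lambda$ rational, are non-empty. It is a tail variable because $a_n\to\infty$. By the zero–one law, $\sup_D\Lambda\ge\lambda$ almost surely. Now let $\lambda\uparrow\min_DH$.

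### D. The volume around the surviving points

Let $\Omega_N$ be the event that
$$
|X_k(x)-X_k(y)|\le e_k/\ln k\quad\text{for all }k\ge N\text{ and all }x,y\in D\text{ with }|x-y|\le r_k.
$$
Almost surely, $\Omega_N$ holds for some $N$. Indeed, if $|x-y|\le2r_k$, then (2.2) and Bernstein's inequality give
$$\mathbf P\Big(|X_k(x)-X_k(y)|>\frac{s_k}{2\ln^3k}\Big)\le2e^{-c\ln^2k}.$$
Take a union bound over pairs in a grid of mesh $k^{-4}$ and apply the Borel–Cantelli lemma. The grid suffices because $X_k$ has Lipschitz constant at most $Ck^3$.

Now let $\lambda$ be arbitrary. Define $U_n$ by (2.13), and let $\widehat U_n$ be its closed $h_n$-neighbourhood.

**Lemma 2.3.** *Let $\lambda'<\lambda$, let $\theta>\max_D\theta_{\lambda'}$ be a real number, and fix $N$ sufficiently large. For every $\eta>0$ and all large $n$,*
$$
\mathbf E\big[|\widehat U_n|;\Omega_N\big]\le C(\ln n)^{\theta+\eta}/s_n.
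$$

*Proof.* Put $\ell=\ln n$ and $n'=\lfloor n\ell^{-6d/\alpha}\rfloor$. Potter's bounds for regularly varying sequences give $h_n\le r_{n'}$ and $s_n/s_{n'}\le\ell^C$. Divide $D$ into at most $Ca_n\ell^{\eta/2}$ cubes of diameter at most $h_n\ell^{-\eta/(2d)}$. Each cube that meets $U_n$ contributes at most $Ch_n^d$ to $|\widehat U_n|$. It is therefore enough to show, for each cube $Q$, that
$$\mathbf P(Q\cap U_n\ne\emptyset,\ \Omega_N)\le C\ell^{\theta+\eta/2}/s_n.\tag{2.14}$$

Let $x$ be the center of $Q$, put $\Xi_k=X_k-X_{n'}$, and fix a small $\delta>0$. Let $F$ be the event that $|\Xi_k(y)-\Xi_k(x)|>\delta s_k$ for some $y\in Q$ and some $k\in(n',n]$. This event is independent of $\mathcal F_{n'}$.

By (2.2) and the inequalities of Doob and Rosenthal, for $n'<j\le n$,
$$\Big\|\max_{n'<k\le j}|\Xi_k(y)-\Xi_k(y')|\Big\|_q\le C_qs_j\frac{|y-y'|}{h_n}.$$
For $q>\max(d,2)$, Kolmogorov's chaining bound turns this into
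$$\Big\|\sup_{y\in Q}\max_{n'<k\le j}|\Xi_k(y)-\Xi_k(x)|\Big\|_q\le C_qs_j\,\ell^{-\eta/(2d)}.$$
Apply Markov's inequality on each of the $O(\ln\ell)$ dyadic blocks in $(n',n]$. Since $q$ is arbitrary, $\mathbf P(F)$ decreases faster than every power of $\ell$.

Suppose that $Q$ meets $U_n$ and that $\Omega_N$ holds, with $1/\ln N\le\lambda-\lambda'$. Then $X_k(x)\ge\lambda'e_k$ for $N\le k\le n'$. By Lemmas 2.1 and 2.2, the probability of this event together with $F$ is at most
$$C\ell^\theta\,\mathbf P(F)/s_{n'}=o(\ell^\theta/s_n).$$

If $F$ fails, then in addition
$$X_k(x)\ge\lambda e_k-e_{n'}-\delta s_k\ge-2\delta s_k,\qquad n'<k\le n.$$
Apply (2.5) to the barrier that equals $\lambda'e_k$ up to time $n'$ and $-2\delta s_k$ afterwards. The probability of staying above this barrier until time $n$ is at most
$$C\ell^\theta(1+C\delta)^{C\ln\ell}/s_n.$$
For small $\delta$, this proves (2.14). ∎

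### E. The upper bound in (2.4)

Take real numbers $\max_DH<\lambda'<\lambda<\lambda''$ and a large $N$. Let $\mathcal E$ be the event that $\Omega_N$ holds and that some $x^*\in D$ satisfies $X_k(x^*)\ge\lambda''e_k$ for all $k\ge N$.

It suffices to prove $\mathbf P(\mathcal E)=0$. Indeed, letting $N\to\infty$ then gives $\liminf X_n(x)/e_n\le\lambda''$ for all $x\in D$. If $A<\infty$, we conclude by using $e_n\sim a_n$. If $A=\infty$, we use $e_n\ge a_n$ and let $\lambda''\to-\infty$.

If $U_n$ is non-empty, then $|\widehat U_n|\ge ch_n^d$. Lemma 2.3 therefore gives
$$\mathbf P(\mathcal E)\le C\varepsilon_n(\ln n)^{\theta+\eta}.$$
For $A=0$ we may take $\theta=-1$. For $A=\infty$ we may take $\theta=1/2$, and $\varepsilon_n=o(1/\ln n)$. This settles both cases.

Suppose from now on that $0<A<\infty$. We can choose $\theta\in(0,2)$ in Lemma 2.3, but the last bound is useful only for $\theta<1$. To reach the whole range, we construct a mass that is at least a negative power of $\ln n$ on $\mathcal E$, and show that it decays faster than any such power.

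Fix $\eta>0$ with $\theta+4\eta<2$. Let $n$ be large and put $\ell=\ln n$. We work with times $n\le k\le n^2$, for which
$$a_k\asymp e_k\asymp k/\ell^2,\qquad s_k\asymp k/\ell .$$
On $\mathcal E$, the set $U_k$ contains all points of $D$ within distance $r_k$ of $x^*$. Hence
$$|U_k|\ge c\,\ell^{-5d}/a_k\quad\text{on }\mathcal E.\tag{2.15}$$

Put $Y_k(x)=X_k(x)+C_1k/\ell^2$. Choose $C_1$ so large that $Y_k\ge k/\ell^2$ and $|Y_{k+1}-Y_k|\le Y_k/2$ on $U_k$. Define
$$\gamma=1-\frac1\ell,\qquad G_k=\int_{U_k}Y_k(x)^\gamma\,dx.$$
For the barrier $\lambda e_k$ we have $p_k\le C\ell^2/s_k$. By (2.6), (2.15) and the identity $n^{1/\ell}=e$,
$$\mathbf EG_n\le C\ell^2,\qquad G_{n^2}\ge c\,\ell^{-5d}\ \text{ on }\mathcal E.\tag{2.16}$$

**One step of the recursion.** On $\{G_k>0\}$, introduce the probability measure $\nu(dx)=G_k^{-1}Y_k^\gamma\mathbf 1_{U_k}dx$, and put
$$
t(x)=\frac{Y_{k+1}(x)-Y_k(x)}{Y_k(x)},\qquad \zeta=\gamma\int t\,d\nu,\qquad \chi=\frac1{8\ell}\int t^2d\nu .
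$$
For $|t|\le1/2$ we have $(1+t)^\gamma\le1+\gamma t-t^2/(8\ell)$. Since $U_{k+1}\subset U_k$ and $|\zeta|\le1/2$,
$$
\sqrt{G_{k+1}/G_k}\le\sqrt{1+\zeta-\chi}\le1+\frac\zeta2-\frac\chi3-\frac{\zeta^2}{16}.\tag{2.17}
$$
The increment $Y_{k+1}-Y_k$ has mean $C_1/\ell^2$ and variance at least $ck/\ell^2$. Hence
$$
\mathbf E\Big[\frac\zeta2-\frac\chi3\,\Big|\,\mathcal F_k\Big]\le\sup_{y>0}\Big(\frac{C_1}{2\ell^2y}-\frac{ck}{\ell^3y^2}\Big)\le\frac C{k\ell}.\tag{2.18}
$$

Call $k$ *good* if
$$
|U_k|>0,\qquad |\widehat U_k|\le\frac{\ell^{\theta+2\eta}}{s_k},\qquad \frac1{|U_k|}\int_{U_k}Y_k\,dx\le\ell^\eta s_k .
$$
This event belongs to $\mathcal F_k$. We now bound $\mathbf E[\zeta^2\mid\mathcal F_k]$ from below for good $k$.

Up to an $\mathcal F_k$-measurable term, $\zeta=\pm\gamma w(\xi_{k+1})$, where
$$w(z)=\int a_{k+1}K\Big(\frac{x-z}{h_{k+1}}\Big)\frac{\nu(dx)}{Y_k(x)}.$$
The function $w$ vanishes outside $\widehat U_k$. Since $\int K=1$,
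$$
\int w\,dz=\frac{\int_{U_k}Y_k^{\gamma-1}}{\int_{U_k}Y_k^\gamma}\ge\frac{|U_k|}{\int_{U_k}Y_k}\ge\frac1{\ell^\eta s_k}.
$$
The first inequality is Chebyshev's inequality for the oppositely ordered functions $Y_k$ and $Y_k^{\gamma-1}$.

On $\widehat U_k$ we have $f\ge c$, and $\int_{\widehat U_k}f\le1/2$. Two applications of Cauchy–Schwarz give
$$
\mathbf E[\zeta^2\mid\mathcal F_k]\ge\frac{\gamma^2}2\int w^2f\ge c\,\frac{(\int w)^2}{|\widehat U_k|}\ge\frac{c\,\ell^{1-\theta-4\eta}}k.\tag{2.19}
$$

Let $\Gamma$ be the sum of $1/k$ over the good $k\in[n,n^2)$. Iterate (2.17)–(2.19), and note that $\sum_{n\le k<n^2}1/(k\ell)\le2$. We obtain
$$
\mathbf E\Big[\sqrt{G_{n^2}}\,\exp\big(c\,\ell^{1-\theta-4\eta}\,\Gamma\big)\Big]\le C\,\mathbf E\sqrt{G_n}\le C\ell.\tag{2.20}
$$

**Most times are good.** The first condition in the definition holds on $\mathcal E$. By Lemma 2.3, the probability that $\mathcal E$ occurs and the second condition fails is at most $C\ell^{-\eta}$.

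If $\mathcal E$ occurs and the third condition fails, then Jensen's inequality and (2.15) give
$$\int_{U_k}Y_k^q\,dx\ge c\,\ell^{\eta q-5d}s_k^{q-1}.$$
By (2.6), the mean of this integral is at most $C_q\ell^2s_k^{q-1}$. Taking $q$ large, we conclude that
$$\mathbf P(\mathcal E,\ k\text{ is not good})\le C\ell^{-\eta}.$$
Since $\sum_{n\le k<n^2}1/k$ lies between $\ell$ and $2\ell$, Markov's inequality gives $\mathbf P(\mathcal E,\ \Gamma<\ell/2)\le C\ell^{-\eta}$.

Combining this with (2.16) and (2.20), we find
$$
\mathbf P(\mathcal E)\le C\ell^{-\eta}+C\ell^{1+5d/2}\exp\big(-c\,\ell^{2-\theta-4\eta}\big).
$$
The right side tends to zero as $n\to\infty$. This proves (2.4) and the theorem. ∎

**Corollary 2.1.** *Assume (F), (K) and (H) with $\alpha=1$, and put $\kappa_\pm=\rho_\pm^2/(\pi R_2)$. With probability one, the following statements hold within $\{f>0\}$.*

1. *The points $x$ such that $f_n(x)<f(x)$ for all large $n$ are dense in $\{Af<\kappa_-\}$.*
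2. *At every point of $\{Af>\kappa_-\}$, we have $f_n(x)>f(x)$ infinitely often.*
3. *The same two statements hold with $\kappa_+$ in place of $\kappa_-$ and with the inequalities between $f_n$ and $f$ reversed.*

*If $K\ge0$, then $\kappa_+=0$ and $\kappa_-=R_3^2/(9\pi R_2^3)$.*

**Proof.** Let $b\in(0,1]$ be a Hölder exponent of $f$. Since $\alpha=1$,
$$n|\mathbf Ef_n(x)-f(x)|\le C\sum_{k\le n}h_k^b\le n^{1-b/d+o(1)}=o(a_n).$$
So $\mathbf Ef_n$ may be replaced by $f$ in the definition of $\Lambda_\pm$. The sign of $H_\pm(x)$ is the sign of $\kappa_\pm-Af(x)$. Now apply Theorem 2.1 and (1.1). ∎

**Remark 2.1.** For $0<A<\infty$, Bernstein's inequality shows that $f_n\to f$ uniformly on compact sets almost surely. So permanent one-sided errors occur for uniformly consistent estimators. For the Epanechnikov kernel on the line, $\rho_-=3/14$ and $\kappa_-=15/(196\pi)$.

**Remark 2.2.** A kernel with vanishing second moments takes negative values, so both $\kappa_+$ and $\kappa_-$ are positive. If $A<\infty$, then wherever $f$ is positive and small enough, the points of permanent overestimation and those of permanent underestimation are both dense.

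## 3. Waiting time for a change of sign under power bandwidths.

The bandwidths $h_n=Cn^{-1/(2\beta+d)}$ of [7] have $\alpha=d/(2\beta+d)<1$, and hence $A=\infty$. By Theorem 2.1, the centered error then changes sign infinitely often at every point where $f>0$. We now find how long the slowest point takes to do so.

Fix a closed cube $D\subset\{f>0\}$. Let $T_n$ be the least $n'\ge n$ such that, for every $x\in D$, the sequence $S_n(x),\dots,S_{n'}(x)$ contains both a positive and a negative term.

**Theorem 3.1.** *Assume (F), (K) and (H) with $\alpha<1$. With probability one,*
$$\lim_{n\to\infty}\frac{\ln T_n}{\ln n}=\frac{1+\alpha}{1-\alpha}.$$
*For $h_n=Cn^{-1/(2\beta+d)}$, the limit equals $1+d/\beta$.*

**Proof.** Apply Lemma 2.1(a) with $N=n$ and with either of the barriers $0$ and $-e_k$. Since $\sum_j(\varepsilon_{2^j}+j^{-2})<\infty$, we get
$$p_k\le Cs_n/s_k,\qquad k\ge n.\tag{3.1}$$
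Let $n'=\lfloor n^\omega\rfloor$ with $\omega>1$.

*Upper bound.* Suppose that $T_n>n'$ and that $\Omega_n$ holds. For one of the two signs, some point of a fixed $r_{n'}$-net of $D$ then satisfies $X_k\ge-e_k$ throughout $[n,n']$. By (3.1),
$$
\mathbf P(T_n>n',\ \Omega_n)\le Cr_{n'}^{-d}\frac{s_n}{s_{n'}}=n^{[(1+\alpha)-\omega(1-\alpha)]/2+o(1)}.\tag{3.2}
$$

*Lower bound.* Take $X=S$ and the barrier $0$. Put $U_k=\{x\in D:\tau(x)>k\}$, and consider the martingale
$$W_k=\int_{U_n}S_{k\wedge\tau(x)}(x)\,dx,\qquad k\ge n.$$
Its initial value $W_n=\int_DS_n^+\,dx$ has mean at least $cs_n$. Changing one observation changes $W_n$ by at most $2\int|K|$. The Efron–Stein inequality therefore gives $\operatorname{Var}W_n\le Cn$.

Next, $W_{k+1}-W_k=\int_{U_k}\Delta S_{k+1}\,dx$. By Young's convolution inequality, its conditional variance is at most $\|f\|_\infty(\int|K|)^2|U_k|$. By (3.1) and Karamata's theorem,
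$$\operatorname{Var}W_{n'}\le Cn+C\sum_{n\le k<n'}\frac{s_n}{s_k}\le Cn+C\frac{n's_n}{s_{n'}}.$$
If $T_n\le n'$, then $W_{n'}\le0$. Chebyshev's inequality yields
$$
\mathbf P(T_n\le n')\le n^{-\alpha+o(1)}+n^{[\omega(1-\alpha)-(1+\alpha)]/2+o(1)}.\tag{3.3}
$$

Use (3.2) for $\omega>(1+\alpha)/(1-\alpha)$, and (3.3) for $\omega<(1+\alpha)/(1-\alpha)$. In each case the bound is summable along $n=2^j$. Almost surely $\Omega_n$ holds for all large $n$, and $T_n$ is non-decreasing. The Borel–Cantelli lemma completes the proof. ∎

**Corollary 3.1.** *Assume (F) and (K), and let $h_n=Cn^{-1/(2\beta+d)}$ and $B_n=n^{\beta/(2\beta+d)}$. Suppose, as in [7], that $C_3=\sup_{n,x}B_n|\mathbf Ef_n(x)-f(x)|$ is finite. Fix $u>C_3$ and $\eta>0$. Almost surely, for all large $n$ and every $x\in D$, the confidence interval $f_k(x)\pm u/B_k$ contains $f(x)$ for some $k\in[n,n^{1+d/\beta+\eta}]$.*

**Proof.** At a change of sign we have $|S_k(x)|\le Ca_k$. At such a time, $B_k|f_k(x)-\mathbf Ef_k(x)|\le C\varepsilon_k$, which tends to zero. ∎

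## 4. Concluding remarks.

**A.** Corollary 2.1 does not decide what happens on the level set $\{Af=\kappa_\pm\}$. For a density that is constant on $D$, part C suggests that convergence of $\sum_jh_{2^j}^d/p_{2^j}$ is the exact condition for exceptional points to exist. This would be an analogue of Shepp's criterion. We have not proved it.

**B.** Condition (K) excludes the uniform and Gaussian kernels. The constants $\rho_\pm$ make sense for both, but the proof uses continuity and compact support.

**C.** The argument relies on $n(f_n-\mathbf Ef_n)$ being a martingale, which is a consequence of the recursion. The Parzen–Rosenblatt estimator with changing bandwidth does not have this property, and we leave the same question open for it.
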